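\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\stab}{\mathsf{stab}}
\newcommand{\dynalg}{\textsc{Dyn-LQR}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Dynamic Regret Bound for Control of\\ Non-stationary Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the control of a Linear Quadratic Regulator (LQR) whose dynamics are unknown and change over a horizon of $T$ steps. Luo, Gupta and Kolar showed that, given stabilizing fallback controllers, their algorithm \dynalg\ has expected dynamic regret $\tilde\cO(\sqrt T+V_T^{2/5}T^{3/5})$ under total variation $V_T$, and $\tilde\cO(\sqrt{ST})$ under $S$ switches, without knowing $V_T$ or $S$. We give a short, self-contained proof of this theorem for the same algorithm. Both rates follow from one bound, $\cO(\sqrt{NT}\log^{5/2}T)$, where $N$ is the number of nearly stationary intervals needed to cover the horizon. The proof rests on three observations. The optimal value function reduces regret to squared estimation error whether or not the controller in use is stable. The bias of least squares under drift can be read off from two normal equations. Finally, the loss of a step can be charged to the probability of a restart at that step.
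\end{abstract}

\section{Introduction}

We study an LQR system with state $x_t\in\RR^n$, control $u_t\in\RR^d$ and dynamics
\[
x_{t+1}=A_tx_t+B_tu_t+w_t .
\]
The noise $w_t$ is i.i.d., the cost $c(x,u)=x^\top Qx+u^\top Ru$ is known, and the matrices $\Theta_t=[A_t\ B_t]$ are unknown. Let $J_t^*$ be the optimal average cost of the system frozen at $\Theta_t$. The dynamic regret is
\[
\Reg(T)=\sum_{t=1}^T\big(c(x_t,u_t)-J_t^*\big).
\]
The main theorem of Luo, Gupta and Kolar \cite[Section 7]{LGK} bounds $\E\Reg(T)$ for their algorithm \dynalg. The bound is $\tilde\cO(V_T^{2/5}T^{3/5})$ in terms of $V_T=\sum_t\|\Theta_{t+1}-\Theta_t\|_F$, and $\tilde\cO(\sqrt{ST})$ if the dynamics switch at most $S\ge1$ times. The first bound has to be read with an additive $\sqrt T$. This term is unavoidable when $V_T=0$ \cite{CCK,SF}, and it is absorbed once $V_T\ge T^{-1/4}$.

The original proof occupies two sections and four appendices of \cite{LGK}. We give a much shorter one (Theorem~\ref{thm:main}). It uses no lemma of \cite{LGK}. Its outside inputs are textbook facts: the basic theory of the Riccati equation, sub-Gaussian tail bounds, and Bernstein's inequality for martingales. We keep the algorithm and its tuning, and Section~\ref{sec:alg} makes explicit two conventions that its pseudocode leaves open. The lower bounds of \cite{LGK}, and its comparison of $\sum_tJ_t^*$ with the optimal dynamic policy, are separate results that we do not revisit.

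\paragraph{Technical challenges and novelty:} The argument is shortened in three places.
\begin{enumerate}
\item \emph{Regret decomposition.} The proof in \cite{LGK} uses the value function of the controller being played. This is undefined when that controller is unstable, which forces a division of time into good and bad intervals. We use the value function of the \emph{optimal} controller, which gives one identity valid for every action (Lemma~\ref{lem:decomp}).
\item \emph{Ordinary least squares (OLS) under drift.} This is the hardest step of \cite{LGK}. It is carried out there through one-dimensional regressions, the geometry of rotated ellipses, a condition number bound and an $\epsilon$-net. We write the normal equations in the coordinates (state, exploration noise) and substitute one into the other (Lemma~\ref{lem:ols}).
\item \emph{Loss before a restart.} We attach to each costly step one exploration phase that would end the epoch at that step. The loss of the step is at most a fixed multiple of the probability of that phase, and the probabilities accumulated before the first success have expected sum at most one (Lemma~\ref{lem:block}). A single partition of the horizon handles the remaining steps, both kinds of restart, and both rates.
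\end{enumerate}

\paragraph{Paper Outline:} Section~\ref{sec:related} credits earlier work. Sections~\ref{sec:stat}--\ref{sec:alg} set up the model and the algorithm. Section~\ref{sec:ols} states the estimation bound, and Section~\ref{sec:regret} proves the theorem. The supporting lemmas are proved in the appendices.

\paragraph{Notation:} We put $\lambda=\log T$, $[T]=\{1,\dots,T\}$, $a_+=\max\{a,0\}$ and $\|x\|_P^2=x^\top Px$. The column obtained by stacking $x$ and $u$ is $(x,u)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The symbols $\lesssim$, $\asymp$ and $\cO$ hide constants that depend on the problem and tuning constants, including the dimensions as in \cite{LGK}, but not on $T$, $V_T$ or $S$. Terms $o(1)$ are uniform in the same sense, and $\tilde\cO$ also hides powers of $\lambda$. We assume throughout that $T$ exceeds a suitable constant. For smaller $T$ the expected regret is $\cO(1)$, because all gains played are bounded.

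\section{Related Work}\label{sec:related}

\paragraph{Learning and control of stationary LQR:} Regret of order $\sqrt T$ was obtained by optimism in \cite{AS} and by certainty equivalence in \cite{MTR,SF}. Expressing regret through squared deviations from the optimal feedback is a known device in this setting \cite{FTM,LM,ZS}. A scalar form of it, from \cite{CCK}, appears in a lower bound of \cite{LGK}. The two different scales of the OLS design matrix were exploited in \cite{SF}, and the coordinates we use to separate them appear in \cite{WJ}. Smooth dependence of the Riccati solution on the system is classical \cite{Del}.

\paragraph{Dynamic regret for bandits:} Random exploration at many scales with adaptive restarts comes from \cite{AGO,CLLW}, and was made into a general reduction in \cite{WL}; see \cite{JZ} for a recent use in pricing. The greedy partition by variation, and the principle that a large loss means many missed chances of detection, are used in \cite{CLLW} and again in \cite{LGK}. Lemma~\ref{lem:block} is a step-by-step form of that principle. Deriving the number of restarts and both rates from one partition that depends only on the environment follows Suk and Kpotufe \cite{SK}.

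\paragraph{Control of non-stationary systems:} The algorithm and the theorem are due to \cite{LGK}. So is the insight that a fixed gain and independent exploration noise keep the OLS bias small. Other work treats different problems: adversarial disturbances with unknown time-varying dynamics \cite{MGSH}, changing comparator policies \cite{BW}, and minimum-variance control with well separated changes \cite{MS}. We know of no other proof of the theorem of \cite{LGK}.

\section{Preliminaries -- Stationary LQR}\label{sec:stat}

Let $Q\succeq q_{\min}I\succ0$ and $R\succ0$. We recall some standard facts \cite{LR}. The Riccati equation
\begin{equation}\label{eq:dare}
P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA
\end{equation}
has a positive semidefinite solution exactly when $\Theta=[A\ B]$ is stabilizable. That solution $P=P^*(\Theta)$ is unique, and $P\succeq Q$. The optimal gain is $K=K^*(\Theta)=-(R+B^\top PB)^{-1}B^\top PA$. With noise covariance $W$, the optimal average cost is $\Tr(PW)$. Completing the square gives, for all $x$ and $u$,
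\begin{equation}\label{eq:square}
c(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_{R+B^\top PB}^2 .
\end{equation}
Taking $u=Kx$ shows that the optimal closed loop is a contraction:
\begin{equation}\label{eq:contract}
\|(A+BK)x\|_P\le\Big(1-\frac{q_{\min}}{2\|P\|}\Big)\|x\|_P .
\end{equation}
We also need the following known consequence of the implicit function theorem. Appendix~\ref{app:basic} includes a proof.

\begin{lemma}\label{lem:lip}
Given $\Theta_u$ and $P_u$, there are $\delta,C>0$ with the following property. If $\Theta$ is stabilizable, $\|\Theta\|\le\Theta_u$, $\|P^*(\Theta)\|\le P_u$ and $\|\Theta'-\Theta\|_F\le\delta$, then $\Theta'$ is stabilizable and
\[
\|P^*(\Theta')-P^*(\Theta)\|+\|K^*(\Theta')-K^*(\Theta)\|\le C\|\Theta'-\Theta\|_F .
\]
\end{lemma}

\section{Model and Preliminaries -- Non-stationary LQR}\label{sec:model}

The sequence $\{\Theta_t\}$ is fixed in advance, and $\|x_1\|=\cO(1)$. The $w_t$ are i.i.d., centered and sub-Gaussian with covariance $W\succ0$. We define $\psi$ by $\Tr W=n\psi^2$, so that the case treated in \cite{LGK} is $w_t\sim\mathcal N(0,\psi^2I)$. Write $P_t=P^*(\Theta_t)$ and $K_t^*=K^*(\Theta_t)$, so that $J_t^*=\Tr(P_tW)$.

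\begin{assumption}\label{as:stab}
The learner is given constants $\kappa\ge1$, $\rho\in(0,1)$ and gains $K_t^\stab$ of norm at most $\kappa$. The matrices $\Phi_t=A_t+B_tK_t^\stab$ satisfy $\|\Phi_{t-1}\cdots\Phi_s\|\le\kappa\rho^{t-s}$ for all $s<t$.
\end{assumption}

The assumption of \cite{LGK} is $(\kappa,\gamma)$ sequential strong stability \cite{Coh}. It provides factorizations $\Phi_t=H_t\Lambda_tH_t^{-1}$ with $\|\Lambda_t\|\le1-\gamma$, $\|H_{t+1}^{-1}H_t\|\le1+\gamma/2$ and $\|H_t\|\|H_s^{-1}\|\le\kappa$. Multiplying these bounds gives Assumption~\ref{as:stab} for any $\rho\in[1-\gamma/2,1)$.

\paragraph{Additional Constants:} As in \cite{LGK}, there are known constants with $\|\Theta_t\|\le\Theta_u$ and $\|P_t\|\le P_u$. A further known constant $K_u$ bounds $\|K_t^\stab\|$, and bounds $\|K^*(\Theta)\|$ for all $\Theta$ within a fixed distance of some $\Theta_t$. Let $K(\Theta)=K^*(\Theta)$ if this exists and has norm at most $K_u$, and let $K(\Theta)=0$ otherwise. Put $\Delta_t=\|\Theta_{t+1}-\Theta_t\|_F$. Using Lemma~\ref{lem:lip} at small distances and boundedness at large ones, we get for \emph{every} $\Theta$
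\begin{equation}\label{eq:lip}
\|K(\Theta)-K_t^*\|\lesssim\min\{1,\|\Theta-\Theta_t\|_F\},
\qquad
\|P_{t+1}-P_t\|\lesssim\min\{1,\Delta_t\}.
\end{equation}

\begin{definition}
An interval $I=[s,e]$ is \emph{calm} if $\Delta_I:=\sum_{t=s}^{e-1}\Delta_t\le\lambda^{-1}|I|^{-1/4}$. Let $N$ be the least number of calm intervals that partition $[T]$. Fix such a partition and call its members \emph{pieces}. Let $a_t\in\{1,2,\dots\}$ be the position of $t$ in its piece.
\end{definition}

Singletons are calm, and so are subintervals of calm intervals. Moreover,
\begin{equation}\label{eq:pieces}
\sum_{t\le T}a_t^{-1/2}\le2\sqrt{NT},
\qquad
\sum_{t<T}\min\{1,\Delta_t\}\le2N .
\end{equation}
In the first sum a piece $I$ contributes at most $2\sqrt{|I|}$, and we apply Cauchy--Schwarz. In the second, each piece and each boundary between pieces contributes at most $1$.

\begin{lemma}\label{lem:N}
We have $N\le1+(\lambda V_T)^{4/5}(2T)^{1/5}$. With at most $S$ switches, $N\le1+S$.
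\end{lemma}
\begin{proof}
Cut $[T]$ from left to right into calm intervals $I_1,\dots,I_{r+1}$, each as long as possible, so that $N\le1+r$. For $k\le r$, adding the next point to $I_k$ destroys calmness. Hence $v_k:=\sum_{t\in I_k}\Delta_t>\lambda^{-1}(2|I_k|)^{-1/4}$. In particular $v_k>0$, which gives $r\le S$. By H\"older's inequality,
\[
r\le\sum_{k\le r}(\lambda v_k)^{4/5}(2|I_k|)^{1/5}\le(\lambda V_T)^{4/5}(2T)^{1/5}.\qedhere
\]
\end{proof}

\section{Algorithm \dynalg}\label{sec:alg}

Let $z_t=(x_t,u_t)$. The OLS estimate $\hat\Theta_I$ on an interval $I$ is a minimizer of $\sum_{t\in I}\|x_{t+1}-\Theta z_t\|^2$. The parameters of \cite{LGK} are
\[
L=\Big\lceil\frac{16(n+d)\lambda^3}{1-\rho}\Big\rceil,\quad
L_m=2^mL,\quad
\nu_0=1,\quad
\nu_m^2=2\sqrt{\frac{\lambda}{L_m}}\ \ (m\ge1),\quad
x_\ell=\frac{2\kappa\psi\sqrt n}{1-\rho},
\]
together with two thresholds $\Gamma\asymp\sqrt\lambda$ and $x_u\asymp\sqrt\lambda$. In their notation $\Gamma=1+\bar C_{\mathsf{bias}}+2\bar C_{\mathsf{var}}$; our proof works for any $\Gamma\asymp\sqrt\lambda$.

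Every action has the form $u_t=K_tx_t+\sigma_t\eta_t$, with $\sigma_t\in[0,1]$ and independent $\eta_t\sim\mathcal N(0,I_d)$. The algorithm runs in \emph{epochs} until time $T$. An epoch that starts at time $\tau$ proceeds as follows.

\begin{enumerate}
\item \emph{Warm-up (block $0$).} For $L$ steps, play $u_t=K_t^\stab x_t+\eta_t$.
\item \emph{Regular blocks $j=1,2,\dots$} Block $j$ is $[\tau+L_{j-1},\tau+L_j-1]$. Let $\hat\Theta$ be the OLS estimate on block $j-1$. Independently for each $s$ in block $j$, schedule at most one \emph{exploration phase}: for $0\le m<j$, it is the interval $[s,s+L_m-1]$, of \emph{scale} $m$, with probability $(L_jL_m)^{-1/2}$. Phases are discarded when their block ends. At each time $t$ of the block:
\begin{enumerate}[label=(\alph*)]
\item Play $K_t=K(\hat\Theta)$ and $\sigma_t=\nu_m$, where $m$ is the smallest scale of a phase containing $t$, or $m=j$ if there is none.
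\item Test each interval $I$ that ends at $t$ and is the block or one of its phases. The test \emph{fails} if $\|\hat\Theta_I-\hat\Theta\|_F\ge\Gamma|I|^{-1/4}$. After a failure, start a new epoch at $t+1$.
\item Otherwise, if $\|x_{t+1}\|\ge x_u$, end the epoch. Play the gains $K^\stab$ without exploration noise until the state has norm below $x_\ell$ (a \emph{stabilization period}). Then start a new epoch.
\end{enumerate}
\end{enumerate}
The steps played in 2(a) are called \emph{regular}. Drawing a block's schedule at its start, rather than step by step, does not change the law of the algorithm.

\paragraph{Two conventions.} First, the pseudocode of \cite{LGK} writes $K^*(\hat\Theta)$ where we write $K(\hat\Theta)$. Some such rule is needed, because $K^*(\hat\Theta)$ can be undefined or arbitrarily large: for scalar systems, $|K^*([a\ b])|\ge(|a|-1)/|b|$. The proofs in \cite[Appendices C and E]{LGK} also take all gains played to be bounded. Second, the formula for $x_u$ in \cite{LGK} contains a factor $e^{C_{ss}}$, with $C_{ss}$ an unspecified constant in an upper bound. We take it large enough that $x_u>C_*\sqrt\lambda$, with $C_*$ given in \eqref{eq:Cstar}.

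\medskip
If the gains $K^\stab$ are used throughout $[s,t-1]$, then Assumption~\ref{as:stab} gives
\begin{equation}\label{eq:unroll}
\|x_t\|\le\kappa\rho^{t-s}\|x_s\|+\kappa\sum_{r=s}^{t-1}\rho^{t-1-r}\|w_r+\sigma_rB_r\eta_r\| .
\end{equation}
Together with rule 2(c), this bounds the state however poor the estimates are. The proof is in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:state}
Let $Z=\max_{t\le T}(\|w_t\|+\|\eta_t\|)$. On every sample path, $\|z_t\|+\|x_{t+1}\|\lesssim\sqrt\lambda+Z$ for all $t\le T$.
\end{lemma}

By sub-Gaussian tail bounds, $\E Z^4\lesssim\lambda^2$ and $\PP(Z>C_1\sqrt\lambda)\le T^{-2}$. Here $C_1$ depends only on the laws of $w_t$ and $\eta_t$.

\section{Estimation Error for OLS with Non-stationary $\Theta_t$}\label{sec:ols}

Consider an interval of length $h$ with a fixed gain $K$. Up to logarithms, the design matrix $\sum z_tz_t^\top$ has eigenvalues of order $h$ and of order $\sqrt h$. A bound on the bias that uses only the smallest eigenvalue therefore loses a factor $\sqrt h$.

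\paragraph{Proof approach.} Regressing on $(x_t,u_t)$ is equivalent to regressing on $(x_t,\sigma_t\eta_t)$, with coefficients $A+BK$ and $B$. The cross term $\sum\sigma_tx_t\eta_t^\top$ is a martingale, so the two normal equations are nearly triangular. The first determines $A+BK$, and the second then determines $B$. The details for both lemmas below are in Appendix~\ref{app:ols}.

\begin{lemma}\label{lem:ols}
Fix $X\lesssim\sqrt\lambda$ and a calm interval $I=[s,e]$ of length $h\ge L$. Run $u_t=K_tx_t+\sigma_t\eta_t$ on $I$, where $x_s$, $K_t$ and $\sigma_t$ are deterministic, $\|K_t\|\le K_u$ and $0<\sigma_t\le1$. Suppose that either
\[
\text{(i) }\ \sigma_t\equiv1,\qquad\text{or}\qquad
\text{(ii) }\ K_t\equiv K\ \text{ and }\ \sum_{t\in I}\sigma_t^2\ge\sqrt{\lambda h}.
\]
Then, outside an event of probability $T^{-4}$, the bound $\max_{t\in I}\|z_t\|\le X$ implies
\begin{equation}\label{eq:ols}
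\max_{t\in I}\|\hat\Theta_I-\Theta_t\|_F\lesssim\lambda^{1/4}|I|^{-1/4}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:good}
For \dynalg, the following hold on an event $\cG$ of probability $1-\cO(T^{-2})$.
\begin{enumerate}[label=\textup{(G\arabic*)},nosep]
\item $Z\le C_1\sqrt\lambda$, and hence all states and actions have norm $\cO(\sqrt\lambda)$.
\item $\sum_{t\in I}\|w_t\|\le\frac32L\psi\sqrt n$ for every interval $I\subseteq[T]$ of length $L$.
\item Every estimate that the algorithm computes on a calm interval satisfies \eqref{eq:ols}.
\end{enumerate}
\end{lemma}

Since $\lambda^{1/4}=o(\Gamma)$, the error in \eqref{eq:ols} is negligible next to the test threshold.

\section{Regret Upper Bound for \dynalg}\label{sec:regret}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:stab}, \dynalg\ satisfies $\E\Reg(T)\lesssim\sqrt{NT}\,\log^{5/2}T$. In particular,
\[
\E\Reg(T)\lesssim\big(\sqrt T+V_T^{2/5}T^{3/5}\big)\log^3T .
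\]
If the dynamics are piecewise constant with at most $S\ge1$ switches, then
\[
\E\Reg(T)\lesssim\sqrt{ST}\,\log^{5/2}T .
\]
\end{theorem}

The last two bounds follow from the first by Lemma~\ref{lem:N}. We prove the first from three lemmas.

\subsection{Regret Decomposition}

\begin{lemma}\label{lem:decomp}
$\E\Reg(T)\lesssim\E\sum_{t=1}^T\|u_t-K_t^*x_t\|^2+\lambda N$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:state}, all terms below are integrable and $\E\|x_t\|^2\lesssim\lambda$. Since $w_t$ is centered and independent of $z_t$, we have $\E\|x_{t+1}\|_{P_t}^2=\E\|A_tx_t+B_tu_t\|_{P_t}^2+J_t^*$. So \eqref{eq:square} gives
\[
\E c(x_t,u_t)-J_t^*=\E\|u_t-K_t^*x_t\|_{R+B_t^\top P_tB_t}^2+\E\|x_t\|_{P_t}^2-\E\|x_{t+1}\|_{P_t}^2 .
\]
Summed over $t$, the last two terms total at most $\|x_1\|_{P_1}^2+\sum_{t<T}\|P_{t+1}-P_t\|\,\E\|x_{t+1}\|^2$. This is $\cO(\lambda N)$ by \eqref{eq:lip} and \eqref{eq:pieces}.
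\end{proof}

\subsection{Bounding the Number of Epochs}

\begin{lemma}\label{lem:epochs}
On $\cG$ there are at most $N$ epochs, and at most $2LN$ steps are not regular.
\end{lemma}
\begin{proof}
We first show that an epoch $\cE$ that is calm cannot be ended by 2(b) or 2(c). Let $\tau$ be its start. By (G3) and calmness, every estimate computed in $\cE$ satisfies
\begin{equation}\label{eq:close}
\|\hat\Theta_I-\Theta_\tau\|_F\lesssim\lambda^{1/4}|I|^{-1/4}.
\end{equation}
A test on $I$ compares $\hat\Theta_I$ with the estimate on a block of length at least $|I|/2$. Their distance is therefore $\cO(\lambda^{1/4}|I|^{-1/4})$, and the test passes.

Next consider 2(c). Since $|I|\ge L\asymp\lambda^3$, the bound \eqref{eq:close} is $o(1)$, and so is $\Delta_\cE$. By \eqref{eq:lip}, every regular step of $\cE$ has $A_t+B_tK_t=A_\tau+B_\tau K_\tau^*+o(1)$. By \eqref{eq:contract}, all these matrices contract the one norm $\|\cdot\|_{P_\tau}$ by the factor $1-q_{\min}/(4P_u)$. The disturbances $w_t+\sigma_tB_t\eta_t$ have norm at most $C_2\sqrt\lambda$, where $C_2=(1+\Theta_u)C_1$. By \eqref{eq:unroll} and (G1), the warm-up ends at a state of norm at most $o(1)+\kappa C_2\sqrt\lambda/(1-\rho)$. Summing a geometric series, we get $\|x_{t+1}\|\le C_*\sqrt\lambda$ after every regular step of $\cE$, where
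\begin{equation}\label{eq:Cstar}
C_*=\sqrt{\frac{P_u}{q_{\min}}}\,\Big(1+\frac{\kappa C_2}{1-\rho}+\frac{4P_uC_2}{q_{\min}}\Big).
\end{equation}
This constant does not depend on $x_u$, and $x_u>C_*\sqrt\lambda$. So 2(c) is not triggered.

An epoch ended by 2(b) or 2(c) must therefore straddle a boundary between pieces. Epochs are disjoint and there are $N-1$ boundaries, so there are at most $N$ epochs.

It remains to show that a stabilization period has fewer than $L$ steps. Otherwise $\|x_t\|\ge x_\ell$ on its first $L$ steps $s,\dots,s+L-1$. Summing \eqref{eq:unroll} over these steps and using (G1) and (G2) gives
\[
Lx_\ell\le\frac{\kappa}{1-\rho}\Big(\|x_s\|+\frac32L\psi\sqrt n\Big)=\cO(\sqrt\lambda)+\frac34Lx_\ell ,
\]
which is false for large $T$.
\end{proof}

\subsection{Bounding the Estimation Error and the Exploration Cost}

For $t$ in a regular block that uses the estimate $\hat\Theta$, put $e_t=\min\{1,\|\hat\Theta-\Theta_t\|_F\}$. The \emph{loss} of the block is
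\[
\mathcal L=\sum_t\Big(\sigma_t^2+\big(e_t^2-\sqrt{L/a_t}\big)_+\Big),
\]
where the sum runs over the steps of the block that are played before its epoch ends.

\begin{lemma}\label{lem:block}
Let $\cH$ be the history at the start of a regular block of index $j$, before its schedule is drawn. Then $\E[\mathbf 1_\cG\,\mathcal L\mid\cH]\lesssim\sqrt{LL_j}$.
\end{lemma}
\begin{proof}
Condition on $\cH$, and let $s$ be the start of the block. Then $e_t$ is deterministic for all $t\le T$ in the block, played or not.

\emph{Exploration.} The expected number of phases of scale $m$ is at most $\sqrt{L_j/L_m}$, and each adds at most $L_m\nu_m^2$ to $\sum\sigma_t^2$. The steps outside all phases add at most $L_j\nu_j^2$. Since $j\lesssim\lambda$,
\[
\E\sum_t\sigma_t^2\le\sqrt{L_j}\sum_{m=0}^j\sqrt{L_m}\,\nu_m^2=\sqrt{L_j}\,\big(\sqrt L+2j\sqrt\lambda\big)\lesssim\sqrt{LL_j}.
\]

\emph{Estimation.} Discard the times with $e_t=0$. Let $h_t$ be the least $h\in\{L_0,L_1,\dots\}$ such that $e_t\ge2\Gamma h^{-1/4}$. Then
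\begin{equation}\label{eq:ht}
e_t^2\le\sqrt{L/h_t}.
\end{equation}
For $h_t=L$ this holds because $e_t\le1$. Otherwise minimality gives $e_t^2<4\sqrt2\,\Gamma^2/\sqrt{h_t}$, and $\Gamma^2=o(\sqrt L)$.

Call $t$ \emph{exposed} if $h_t\le\min\{a_t,t-s+1\}$. By \eqref{eq:ht}, any other $t$ has $(e_t^2-\sqrt{L/a_t})_+\le\sqrt{L/(t-s+1)}$. These terms total at most $2\sqrt{LL_j}$.

For exposed $t$, the window $I_t=[t-h_t+1,t]$ lies in the block and in one piece, so it is calm. It is scheduled as a phase with probability $p_t=(L_jh_t)^{-1/2}$, and \eqref{eq:ht} reads
\begin{equation}\label{eq:charge}
e_t^2\le\sqrt{LL_j}\;p_t .
\end{equation}
If $I_t$ is scheduled and step $t$ of the block is played, then on $\cG$
\[
\|\hat\Theta_{I_t}-\hat\Theta\|_F\ge e_t-\cO(\lambda^{1/4}h_t^{-1/4})\ge\Gamma h_t^{-1/4},
\]
so the epoch ends. Let $\theta$ be the first exposed time whose window is scheduled, with $\theta=\infty$ if there is none. On $\cG$, no step of the block after $\theta$ is played.

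The time $\theta$ depends only on the schedule, which consists of independent draws, one for each starting time. For exposed $t$, the event $\{\theta\ge t\}$ forbids certain outcomes of each draw. It does not forbid $I_t$, because the forbidden windows end before $t$. Hence $\PP(\theta=t)\ge p_t\,\PP(\theta\ge t)$, and
\[
\E\sum_{\text{exposed }t\le\theta}p_t=\sum_{\text{exposed }t}p_t\,\PP(\theta\ge t)\le\sum_t\PP(\theta=t)\le1 .
\]
By \eqref{eq:charge}, the exposed times contribute at most $\sqrt{LL_j}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We bound the sum in Lemma~\ref{lem:decomp}. By Lemma~\ref{lem:state} and Cauchy--Schwarz, the event $\cG^c$ contributes $\cO(T\lambda\,\PP(\cG^c)^{1/2})=\cO(\lambda)$.

On $\cG$ every term is $\cO(\lambda)$. By Lemma~\ref{lem:epochs}, at most $\min\{2LN,T\}\le\sqrt{2LNT}$ steps are not regular. At a regular step, \eqref{eq:lip} and (G1) give
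\[
\|u_t-K_t^*x_t\|^2=\|(K_t-K_t^*)x_t+\sigma_t\eta_t\|^2\lesssim\lambda(e_t^2+\sigma_t^2).
\]
Also $\sum_t\sqrt{L/a_t}\le2\sqrt{LNT}$ by \eqref{eq:pieces}, and $N\le\sqrt{NT}$. Applying Lemma~\ref{lem:block} at the start of each regular block, we obtain
\[
\E\Reg(T)\lesssim\lambda\sqrt L\,\Big(\sqrt{NT}+\E\sum_{\text{regular blocks}}\sqrt{L_j}\Big),
\]
where $j$ is the index of a block within its epoch.

An epoch $\cE$ reaches block $j$ only if $|\cE|\ge L_j/2$, so its blocks contribute $\cO(\sqrt{|\cE|})$ to the last sum. By Lemma~\ref{lem:epochs} and Cauchy--Schwarz, $\sum_\cE\sqrt{|\cE|}\le\sqrt{NT}$ on $\cG$. On $\cG^c$ this sum is at most $T$, and $T\,\PP(\cG^c)\lesssim1$. Therefore $\E\Reg(T)\lesssim\lambda\sqrt{LNT}\asymp\lambda^{5/2}\sqrt{NT}$. \qed

\section{Concluding Thoughts}

The regret of \dynalg\ is governed by one quantity, the number $N$ of calm pieces. Total variation and switches enter only through Lemma~\ref{lem:N}.

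\paragraph{Open Questions.} Like the theorem of \cite{LGK}, Theorem~\ref{thm:main} suppresses the dependence on $n$ and $d$. The introduction of \cite{LGK} also reports a factor $n^2d^2$ for its analysis, which we have not tracked. Finding the optimal dependence would start with a quantitative form of Lemma~\ref{lem:lip}, such as that of \cite{SF}. A second question concerns dynamics chosen in response to the learner. Lemma~\ref{lem:block} uses the fact that $\{\Theta_t\}$ does not depend on the exploration schedule.

\appendix

\section{Basic Lemmas}\label{app:basic}

The following is the martingale Bernstein inequality \cite[Theorem 2.19]{Wai}, applied to each entry.

\begin{lemma}\label{lem:bern}
Let $Y_t$ be finitely many random matrices of fixed dimensions, adapted to a filtration $(\cH_t)$. Suppose $\E[\exp(\|Y_t\|/b_t)\mid\cH_{t-1}]\le2$ for deterministic $b_t>0$. Then, with probability at least $1-T^{-5}$,
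\[
\Big\|\sum_t\big(Y_t-\E[Y_t\mid\cH_{t-1}]\big)\Big\|\lesssim\Big(\lambda\sum_tb_t^2\Big)^{1/2}+\lambda\max_tb_t .
\]
\end{lemma}

An outer product of two conditionally sub-Gaussian vectors, independent or not, meets the hypothesis with $b_t$ of the order of the product of their sub-Gaussian norms \cite[Section 2.7]{Ver}.

\paragraph{Proof of Lemma~\ref{lem:lip}.}
Let $\Theta$ be stabilizable and let $F=A+BK^*(\Theta)$. At $P^*(\Theta)$, the derivative in $P$ of the right side of \eqref{eq:dare} is $Y\mapsto F^\top YF$. Its spectral radius is below $1$ by \eqref{eq:contract}. The implicit function theorem thus gives a smooth positive definite solution of \eqref{eq:dare} near $\Theta$, which equals $P^*$ by uniqueness. So the stabilizable systems form an open set, on which $P^*$ and $K^*$ are smooth.

The pairs $(\Theta,P)$ that solve \eqref{eq:dare} with $\|\Theta\|\le\Theta_u$ and $0\preceq P\preceq P_uI$ form a compact set. Hence so do the systems $\Theta$ in the lemma. For small $\delta$, the closed $\delta$-neighborhood of these systems is a compact set of stabilizable systems. The derivatives of $P^*$ and $K^*$ are bounded on it, and it contains the segment from $\Theta$ to $\Theta'$. \qed

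\paragraph{Proof of Lemma~\ref{lem:state}.}
Let $M$ be the largest $\|x_t\|$ at a regular step, or $0$ if there is none. The gains are bounded, so the state after a regular step has norm $\cO(M+Z)$. Each maximal run of other steps uses $K^\stab$ and starts from such a state or from $x_1$. By \eqref{eq:unroll}, all states, and hence all actions, have norm $\cO(1+M+Z)$.

A regular step either has $\|x_t\|<x_u$, by rule 2(c), or directly follows a warm-up. In the second case \eqref{eq:unroll} gives $\|x_t\|\lesssim\rho^L(1+M+Z)+Z$. Since $\rho^L=o(1)$, we get $M\le x_u+M/2+\cO(1+Z)$. Thus $M\lesssim\sqrt\lambda+Z$. \qed

\section{Proofs of the OLS Error Bounds}\label{app:ols}

\paragraph{Proof of Lemma~\ref{lem:ols}.}
All sums are over $I$. Put
\[
\xi_t=\sigma_t\eta_t,\qquad v=\sum\sigma_t^2,\qquad \varepsilon=(\lambda/h)^{1/4},\qquad y_t=x_{t+1}-\Theta_sz_t=(\Theta_t-\Theta_s)z_t+w_t .
\]
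In both cases $h\ge\lambda^3$ and $\sqrt{\lambda h}\le v\le h$. With calmness, this gives
\begin{equation}\label{eq:sizes}
\lambda\Delta_I\le\varepsilon,\qquad \lambda/\sqrt h\le\varepsilon,\qquad \sqrt{\lambda/v}\le\varepsilon,\qquad \lambda/\sqrt v\le1,\qquad \varepsilon=o(1).
\end{equation}
It suffices to show that $D=\hat\Theta_I-\Theta_s$ has norm $\cO(\varepsilon)$. The normal equations are
\begin{equation}\label{eq:normal}
\sum(Dz_t-y_t)z_t^\top=0 .
\end{equation}

\medskip\noindent\textbf{Step 1: Concentration.}
Let $M_t=\left[\begin{smallmatrix}I_n&0\\K_t&I_d\end{smallmatrix}\right]$, so that $z_t=M_t(x_t,\xi_t)$. Both $M_t$ and its inverse are bounded. For $t>s$ we have $z_t=\mu_t+M_t(w_{t-1},\xi_t)$, where $\mu_t=M_t(\Theta_{t-1}z_{t-1},0)$. The second term is centered, is independent of the history up to $z_{t-1}$, and has covariance $\Sigma_t=M_t\operatorname{diag}(W,\sigma_t^2I_d)M_t^\top$. We apply Lemma~\ref{lem:bern} to five sums.
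\[
\begin{array}{l|c|c|c}
\text{summand}&\text{history up to}&\text{conditional mean}&\text{order of }b_t\\\hline
w_tz_t^\top&z_t&0&\sqrt\lambda\\
z_tz_t^\top-\mu_t\mu_t^\top\quad(t>s)&z_{t-1}&\Sigma_t&\sqrt\lambda\\
x_t\xi_t^\top&x_t&0&\sqrt\lambda\,\sigma_t\\
\xi_t\xi_t^\top&x_t&\sigma_t^2I_d&\sigma_t\\
y_t\xi_t^\top&x_t&\sigma_t^2(B_t-B_s)&\sigma_t
\end{array}
\]
The last column is valid when the vector in the second column has norm at most $X$. For the last row, note that $\Delta_IX\lesssim1$, so $y_t$ has conditional sub-Gaussian norm $\cO(1)$. To apply the lemma, we multiply each summand by the indicator of that norm bound. This changes nothing on the event $\max_I\|z_t\|\le X$. On that event, and outside one of probability $5T^{-5}\le T^{-4}$, we obtain with \eqref{eq:sizes} and a constant $C$
\begin{gather}
\Big\|\sum y_tz_t^\top\Big\|\lesssim h\lambda\Delta_I+\lambda\sqrt h\lesssim h\varepsilon,
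\qquad
\sum z_tz_t^\top\succeq\sum_{t>s}\Sigma_t-Ch\varepsilon I_{n+d},\label{eq:c1}\\
\Big\|\sum x_t\xi_t^\top\Big\|\lesssim\lambda\sqrt v,
\qquad
\Big\|\sum\xi_t\xi_t^\top-vI_d\Big\|\lesssim v\varepsilon,
\qquad
\Big\|\sum y_t\xi_t^\top\Big\|\lesssim v\Delta_I+\sqrt{\lambda v}\lesssim v\varepsilon .\label{eq:c2}
\end{gather}

\medskip\noindent\textbf{Step 2: Solving the normal equations.}
In case (i), the eigenvalues of $\Sigma_t$ are bounded below by a positive constant. By \eqref{eq:c1}, the least eigenvalue of $\sum z_tz_t^\top$ is then $\gtrsim h$, and \eqref{eq:normal} gives $\|D\|\lesssim\varepsilon$.

In case (ii), $M_t=M$ is constant. Write $DM=[D_1\ D_2]$, so that $Dz_t=D_1x_t+D_2\xi_t$. Multiplying \eqref{eq:normal} on the right by $(M^\top)^{-1}$ gives
\begin{align*}
D_1\sum x_tx_t^\top+D_2\sum\xi_tx_t^\top&=\sum y_tx_t^\top,\\
D_1\sum x_t\xi_t^\top+D_2\sum\xi_t\xi_t^\top&=\sum y_t\xi_t^\top .
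\end{align*}
The upper left block of $\Sigma_t$ is $W$, so the least eigenvalue of $\sum x_tx_t^\top$ is $\gtrsim h$ by \eqref{eq:c1}. That of $\sum\xi_t\xi_t^\top$ is at least $v/2$ by \eqref{eq:c2}. The two equations therefore yield
\[
\|D_1\|\lesssim\frac{\lambda\sqrt v}{h}\|D_2\|+\varepsilon\le\varepsilon\|D_2\|+\varepsilon,
\qquad
\|D_2\|\lesssim\frac{\lambda}{\sqrt v}\|D_1\|+\varepsilon\le\|D_1\|+\varepsilon .
\]
Substitute the first bound into the second and use $\varepsilon=o(1)$. This gives $\|D_2\|\lesssim\varepsilon$, then $\|D_1\|\lesssim\varepsilon$, and so $\|D\|\lesssim\varepsilon$. \qed

\paragraph{Proof of Lemma~\ref{lem:good}.}
Property (G1) follows from Lemma~\ref{lem:state} and the tail bound stated after it. Let $X\lesssim\sqrt\lambda$ be the resulting bound on $\|z_t\|$. Since $\E\|w_t\|\le\psi\sqrt n$ and $\sqrt{\lambda L}=o(L)$, property (G2) follows from Lemma~\ref{lem:bern} and a union bound.

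For (G3), condition on the history at the start of a block and on the block's schedule. Its gains and noise levels are now deterministic. So is the list of intervals on which an estimate may be computed: the block and the phases contained in it, provided they end by time $T$. There are at most $T+1$ of these. A warm-up block satisfies (i) of Lemma~\ref{lem:ols}. Any other listed interval satisfies (ii), because $\sigma_t\ge\nu_m$ on a phase of length $L_m$, and $\sigma_t\ge\nu_j$ on block $j$, which has length $L_j/2$.

Consider the trajectory that follows the block's control law without ever restarting. Apply Lemma~\ref{lem:ols} to it on each calm listed interval $I$, conditionally on the state at the start of $I$. Whenever the algorithm computes $\hat\Theta_I$, its data coincide with those of this trajectory, and under (G1) they satisfy $\max_I\|z_t\|\le X$. There are at most $T$ blocks. Hence the probability that (G1) holds and (G3) fails is at most $T(T+1)T^{-4}$. \qed

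\end{document}
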